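# Quantum Advantage and Sharp Converses in Locally Differentially Private Binary Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds on the sample complexity of locally private state discrimination have the same form as their classical counterparts. We show that the optimal constants differ, even for commuting states. Consider two classical distributions whose likelihood ratio has a continuous, positive density on an interval. At every privacy level $\epsilon>0$, mechanisms with quantum output reach strictly larger Stein and Chernoff exponents than classical mechanisms. For the Stein exponent the gain is $\exp(-(c+o(1))/\epsilon^2)$ as $\epsilon\to0$, and we determine $c$. We also find the best constant in the trace distance converse, exactly for $e^\epsilon\ge16$ and to second order as $\epsilon\to0$, where it exceeds the classical constant. Finally, we answer a question of Cheng, Hirche and Rouzé on contraction coefficients in the negative. The converses rest on a dimension-free entropy inequality.

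## 1 Introduction

In binary state discrimination we receive copies of either $\rho$, which has prior probability $p$, or $\sigma$. We must name the state with error probability at most $\delta$. Under $\epsilon$-local differential privacy (LDP), each copy first passes through a *mechanism*, that is, a channel with $\mathcal A(\omega)\le e^\epsilon\mathcal A(\omega')$ for all input states. The sample complexity $n^\star_{\mathrm B,\epsilon}(\rho,\sigma,p,\delta)$ is the least number of copies that suffices for some mechanism.

This quantity was studied by Cheng, Hirche and Rouzé [4] and by Nuradha and Wilde [13], following classical work in [1, 5, 17]. The upper bounds in [4] use a mechanism with classical output, namely the Helstrom measurement followed by randomized response. One converse in [4] comes from the inequality
$$\chi^2(\mathcal A(\rho)\|\mathcal A(\sigma))\le 2e^{-\epsilon}(e^\epsilon-1)^2E_1(\rho\|\sigma)^2,\tag{1.1}$$
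where $E_1$ is the trace distance. The other comes from contraction coefficients. We ask how far these ingredients can be improved, and whether their optimal forms are the classical ones.

Let $D_\epsilon$ and $\xi_\epsilon$ be the suprema over mechanisms of the relative entropy and the Chernoff exponent of the outputs. They govern the two Bayesian regimes of [4]:
$$\lim_{p\to0}\frac{n^\star_{\mathrm B,\epsilon}(\rho,\sigma,p,\frac p4)}{\log p^{-1}}=\frac1{D_\epsilon(\rho\|\sigma)},\qquad \lim_{\delta\to0}\frac{n^\star_{\mathrm B,\epsilon}(\rho,\sigma,\frac12,\delta)}{\log\delta^{-1}}=\frac1{\xi_\epsilon(\rho,\sigma)}.\tag{1.2}$$
A mechanism is *classical* if its outputs commute. The superscript "cl" indicates a restriction to such mechanisms.

Our first result concerns classical data. Call a pair of distributions $P\ll Q$ *regular* if, under $Q$, the variable $dP/dQ-1$ has a density $h$ that is continuous and positive on an open interval and zero elsewhere. Two Gaussians with equal variances and different means are an example. For every regular pair and every $\epsilon>0$ we prove
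$$D_\epsilon(P\|Q)>D^{\rm cl}_\epsilon(P\|Q),\qquad \xi_\epsilon(P,Q)>\xi^{\rm cl}_\epsilon(P,Q).\tag{1.3}$$
For a fixed regular pair and $\epsilon\to0$, the first gap is
$$D_\epsilon(P\|Q)-D_\epsilon^{\rm cl}(P\|Q)=\exp\left(-\frac{2+o(1)}{h(0)\,E_1(P\|Q)\,\epsilon^2}\right).\tag{1.4}$$
Thus classical mechanisms attain the Stein exponent of a regular pair to all orders in $\epsilon$, but never exactly. One qubit achieves (1.4), and the converse holds in every finite output dimension.

Our second result concerns arbitrary states. Let $C_\epsilon$ be the least constant such that $D_\epsilon(\rho\|\sigma)\le C_\epsilon E_1(\rho\|\sigma)^2$ always holds. We will see that $2C_\epsilon$ is the optimal constant in (1.1). With $\lambda=\tanh(\epsilon/2)$, we find
$$C_\epsilon=C^{\rm cl}_\epsilon=\frac{(e^\epsilon-1)^2}{e^\epsilon+2}\quad(e^\epsilon\ge16),\qquad C_\epsilon=2\lambda^2+3\lambda^4+O(\lambda^5)\quad(\epsilon\to0),\tag{1.5}$$
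whereas $C^{\rm cl}_\epsilon=2\lambda^2+2\lambda^4+O(\lambda^6)$. At high privacy, (1.1) can therefore be improved by a factor tending to two, but not down to the classical constant. Three input letters suffice for this separation.

Lastly, [4] leaves open whether the Ordentlich–Polyanskiy bound [15] on the relative entropy contraction coefficient extends to quantum channels. We show that it fails for a three-outcome measurement of a qubit.

The closest earlier work concerns quantum mechanisms for classical data. Yoshida and Hayashi [20] showed that they give no advantage on two letters. Yoshida [18] found an advantage for a utility built from the right logarithmic derivative Fisher information. Nam, Park, Lee and Bae [12] and Yoshida [19] proved advantages for testing with three or more hypotheses, or with a composite hypothesis. To our knowledge, none was known for two simple hypotheses, for which the classical optimum is described in [6, 9].

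The gains found here are much smaller than those in [12, 19], and our converses show that this is unavoidable for the Stein exponent at high privacy. We do not determine $C_\epsilon$ exactly for $e^\epsilon<16$, nor the size of the Chernoff gap.

## 2 Preliminaries

### 2.1 Notations

Logarithms are natural, quantum systems are finite dimensional, and $\|\cdot\|$ is the operator norm. Throughout,
$$k=e^\epsilon,\qquad\lambda=\frac{k-1}{k+1},\qquad\kappa=\frac{1+\lambda}2,\qquad\bar\kappa=\frac{1-\lambda}2 .$$
For qubit states $\omega,\omega'$ with Bloch vectors $r,r'$,
$$\omega'\le k\omega\iff|\kappa r-\bar\kappa r'|\le\lambda.\tag{2.1}$$

A mechanism for classical data is a measurable family of states with $\omega_x\le k\omega_{x'}$ for all $x,x'$. It maps $P$ to $\int\omega_x\,dP$. The outputs of any mechanism form a convex set and share one support, so we take them to be invertible. For $P\ll Q$ we put $Z=dP/dQ-1$ and write $\mathbb E$ for expectation under $Q$.

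### 2.2 Divergences and distance measures

We use $E_1(\rho\|\sigma)=\frac12\|\rho-\sigma\|_1$, the relative entropy $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$, and the Chernoff exponent $-\log\min_{0\le s\le1}\operatorname{Tr}\rho^s\sigma^{1-s}$. In an eigenbasis of $\tau>0$, set
$$\|X\|_\tau^2=\sum_{i,j}|X_{ij}|^2\,\frac{\log\tau_i-\log\tau_j}{\tau_i-\tau_j},$$
where the quotient is $1/\tau_i$ if $\tau_i=\tau_j$. The divergence in (1.1) is $\chi^2(\rho\|\sigma)=\|\rho-\sigma\|_\sigma^2$. With $X=\rho-\sigma$, Taylor's formula gives
$$D(\rho\|\sigma)=\int_0^1(1-t)\,\|X\|^2_{\sigma+tX}\,dt.\tag{2.2}$$
If $\tau$ is a qubit state with Bloch vector $r$, and the Bloch vectors of $\omega,\omega'$ differ by $n\perp r$, then
$$\|\omega-\omega'\|_\tau^2=|n|^2\,\frac{\operatorname{artanh}|r|}{|r|}.\tag{2.3}$$

Let $F$ denote either $D$ or $F_s(\rho\|\sigma)=1-\operatorname{Tr}\rho^s\sigma^{1-s}$ with $0<s<1$. On diagonal states, $F=\sum_j\sigma_{jj}f(\rho_{jj}/\sigma_{jj}-1)$, where respectively
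$$f(g)=(1+g)\log(1+g)-g\qquad\text{or}\qquad f(g)=1+sg-(1+g)^s.$$
In both cases $f(g)=\int_0^1w(t)\frac{g^2}{1+tg}\,dt$, with $w(t)=1-t$ or $w(t)=\frac{\sin\pi s}{\pi}t^{1-s}(1-t)^s$. Expanding in the eigenbases of $\rho$ and $\sigma$ gives the standard representation [11]
$$F(\rho\|\sigma)=\int_0^1w(t)\,\langle X,\mathcal L_t^{-1}X\rangle\,dt,\qquad\mathcal L_t(K)=t\rho K+(1-t)K\sigma,\tag{2.4}$$
with the Hilbert–Schmidt inner product.

For a stochastic kernel $K$ and any tangent lines $\ell_j$ of $f$, convexity gives
$$F(KP\|KQ)\ge\sum_j\mathbb E\big[K(j|x)\,\ell_j(Z)\big].\tag{2.5}$$
Equality holds if each $\ell_j$ touches $f$ at $KP(j)/KQ(j)-1$.

## 3 Two entropy inequalities

The first inequality shows that off-diagonal entries increase a divergence quadratically.

**Lemma 3.1.** Let $\rho,\sigma>0$ be states with diagonal parts $\bar\rho,\bar\sigma$ in some orthonormal basis, and put $g_j=\rho_{jj}/\sigma_{jj}-1$. Then
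$$F(\rho\|\sigma)\ge F(\bar\rho\|\bar\sigma)+\frac{\int_0^1w(t)\sum_{i\ne j}|\Omega_{ij}(t)|^2\,dt}{\max\{\|\rho\|,\|\sigma\|\}},\qquad\Omega_{ij}(t)=\frac{\rho_{ij}}{1+tg_j}-\frac{(1+g_i)\sigma_{ij}}{1+tg_i}.$$

*Proof.* Let $K=\operatorname{diag}(g_j/(1+tg_j))$. Then $\rho-\sigma=\mathcal L_tK+\Omega$, and $\Omega$ has zero diagonal. Hence the inner product in (2.4) equals $\langle K,\mathcal L_tK\rangle+\langle\Omega,\mathcal L_t^{-1}\Omega\rangle$. The first term is $\sum_j\sigma_{jj}g_j^2/(1+tg_j)$, which integrates to $F(\bar\rho\|\bar\sigma)$. For the second, use $0<\mathcal L_t\le\max\{\|\rho\|,\|\sigma\|\}$. ∎

The second inequality goes in the opposite direction. It uses the eigenbasis of the symmetric logarithmic derivative, familiar from quantum estimation [3]. The coefficient $\frac13$ is what makes our converses sharp.

**Lemma 3.2.** Let $\sigma>0$ be a state, let $X$ be Hermitian, and put $R=\sigma^{-1/2}X\sigma^{-1/2}$. There is a decomposition $\sigma=\sum_i\pi_i|\psi_i\rangle\langle\psi_i|$ into pure states such that, with $g_i=\langle\psi_i|R|\psi_i\rangle$ and $v_i=\|R\psi_i\|^2-g_i^2$,
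$$\|X\|_\sigma^2\le\sum_i\pi_i\Big(g_i^2+\frac{v_i}3\Big).\tag{3.1}$$
If also $\operatorname{Tr}X=0$ and $\|R\|\le\eta<1$, then, with $f(g)=(1+g)\log(1+g)-g$,
$$D(\sigma+X\|\sigma)\le\sum_i\pi_i\Big(f(g_i)+\frac{1+2\eta^2}{6(1-\eta)^3}\,v_i\Big).\tag{3.2}$$

*Proof.* The function $1/x$ has positive fourth derivative, so Simpson's rule overestimates its integral:
$$\frac{\log x-\log y}{x-y}\le\frac23\cdot\frac2{x+y}+\frac16\Big(\frac1x+\frac1y\Big).$$
Write $N_\tau(W)=\operatorname{Tr}W\tau^{-1}W^*$. If $W$ has Hermitian part $X$, then Cauchy–Schwarz gives
$$\frac{|W_{ij}|^2}{\tau_j}+\frac{|W_{ji}|^2}{\tau_i}\ge\frac{4|X_{ij}|^2}{\tau_i+\tau_j}.$$
Therefore, for every anti-Hermitian $B$,
$$\|X\|_\tau^2\le\tfrac23N_\tau(X+B)+\tfrac13N_\tau(X).\tag{3.3}$$

Let $G$ be the Hermitian solution of $X=\frac12(G\sigma+\sigma G)$, and work in an eigenbasis $|i\rangle$ of $G$. Put $\pi_i=\sigma_{ii}$ and $\psi_i=\sigma^{1/2}|i\rangle/\sqrt{\pi_i}$. Then $g_i=X_{ii}/\sigma_{ii}$ is the $i$th eigenvalue of $G$. Choose $B=\frac12(G\sigma-\sigma G)$, which has zero diagonal.

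For $\tau=\sigma+tX$ and $M=(I+tG)^{-1}$, we have $\tau=(I+tG)\sigma-tB$, and so
$$X=MG\tau-MB,\qquad X+B=MG\tau+(I-M)B.$$
Since $M$ and $G$ are diagonal, the cross terms in $N_\tau$ vanish for both expressions. Thus (3.3) becomes
$$\|X\|_\tau^2\le\sum_i\frac{\pi_ig_i^2}{1+tg_i}+\tfrac23N_\tau((I-M)B)+\tfrac13N_\tau(MB).$$

At $t=0$, the same expansion gives $N_\sigma(B)=\operatorname{Tr}\sigma R^2-\sum_i\pi_ig_i^2=\sum_i\pi_iv_i$. This proves (3.1). For (3.2), use
$$\tau\ge(1-\eta)\sigma,\qquad\|M\|\le\frac1{1-\eta},\qquad\|I-M\|\le\frac\eta{1-\eta}$$
for $0\le t\le1$, and integrate as in (2.2). ∎

## 4 Locally differentially private hypothesis testing

We first record the operational meaning of the exponents. The proof is in Appendix A.

**Proposition 4.1.** For distinct hypotheses and $\epsilon>0$, the limits (1.2) hold. They also hold when both sides are restricted to classical mechanisms.

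### 4.1 Quantum advantage at every privacy level

**Theorem 4.2.** For every regular pair $P,Q$ and every $\epsilon>0$, we have $D_\epsilon>D^{\rm cl}_\epsilon$ and $\xi_\epsilon>\xi_\epsilon^{\rm cl}$.

We perturb the best classical mechanism by sending superpositions near one of its thresholds. The loss carries one logarithm and the gain carries two. This idea is borrowed from the Peierls instability of one-dimensional metals [16].

*Proof.* **The classical optimum.** Let $\mathcal I$ be the interval on which $h>0$. An *interval mechanism* divides $\mathcal I$ into $m$ intervals and, when $Z$ lies in the $j$th one, outputs
$$\frac{I+(k-1)|j\rangle\langle j|}{m+k-1}.\tag{4.1}$$
By [6, Corollary 3.2], on a finite alphabet every $f$-divergence is maximized over classical mechanisms by sorting the letters by likelihood ratio, splitting them into contiguous blocks, and applying (4.1) to the block label.

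Given any classical mechanism for $P,Q$, average it under $Q$ over the cells of finer and finer finite interval partitions of the range of $Z$. This preserves privacy, and the outputs converge by the martingale convergence theorem. Hence interval mechanisms attain the same supremum of $F$ as all classical mechanisms.

The two outputs of an interval mechanism have likelihood ratios in $[1/k,k]$ and trace distance $O(1/m)$. Its value of $F$ is therefore $O(1/m)$, uniformly in $s$. For fixed $m$, the value is continuous in the thresholds, which range over the closure of $\mathcal I$ in the extended real line. So the supremum of $D$ is attained, and so is the supremum of $F_s$ over mechanisms and $s\in[0,1]$ jointly.

Fix a maximizer in either case. Its value is positive, so $m\ge2$, and $0<s<1$ in the second case. No interval is empty, because deleting an empty one would multiply the value by $(m+k-1)/(m+k-2)$.

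Let $1+g_j$ be the output likelihood ratios, and let $\ell_j$ be the tangent to $f$ at $g_j$. The $g_j$ are not all equal. Choose adjacent intervals, labelled $1$ and $2$ from left to right, with $g_1\ne g_2$. Let $z_0\in\mathcal I$ be their common endpoint. The derivative of the value with respect to this endpoint is
$$\frac{k-1}{m+k-1}\,h(z_0)\big(\ell_1(z_0)-\ell_2(z_0)\big).$$
It vanishes, so $\ell_1(z)-\ell_2(z)$ is a constant multiple of $z-z_0$.

**The perturbation.** Fix $z_1$ in the interior of interval $2$, and let $\Delta>0$ be small. When $z_0+\Delta\le Z\le z_1$, replace $|2\rangle$ in (4.1) by
$$\theta|1\rangle+\sqrt{1-\theta^2}\,|2\rangle,\qquad\theta=\frac{\Delta}{2(Z-z_0)}.$$
Put $\theta=0$ elsewhere. Every output lies between $I/(m+k-1)$ and $kI/(m+k-1)$, so the mechanism is still $\epsilon$-LDP. Let $\rho,\sigma$ be its outputs on $P,Q$.

By (2.5), $F(\bar\rho\|\bar\sigma)$ falls short of the classical optimum by at most a constant times
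$$\mathbb E[\theta^2|Z-z_0|]=O(\Delta^2\log\Delta^{-1}).$$
On the other hand, $\sigma_{12}$ is at least a positive constant times $\mathbb E\,\theta$, which has order $\Delta\log\Delta^{-1}$.

The integral $\int w|\Omega_{12}|^2dt$ in Lemma 3.1 is a quadratic form in the real numbers $\rho_{12},\sigma_{12}$. As $\Delta\to0$, its coefficients converge. The limiting form is positive definite, because $(1+tg_1)^{-1}$ and $(1+tg_2)^{-1}$ are linearly independent functions of $t$ and $1+g_1>0$. The lemma therefore gives a gain of at least a positive constant times $\Delta^2\log^2\Delta^{-1}$. For small $\Delta$ this exceeds the loss. ∎

Discretizing $Z$ cannot increase the classical optimum, and a fine discretization changes the value of our mechanism arbitrarily little. Hence for each $\epsilon>0$ the inequalities (1.3) also hold for some commuting finite-dimensional states.

### 4.2 The optimal trace distance converse

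Lemma 3.2 reduces converses in any output dimension to scalar inequalities. From now on $f(g)=(1+g)\log(1+g)-g$.

**Lemma 4.3.** Let $\sigma$ be an output of a mechanism, and let $X$ be a difference of two outputs. There is a finitely supported random pair $(a,b)$ of real linear functionals on Hermitian matrices with the following properties. Here $\operatorname{Av}$ denotes the average over this pair.

1. $\operatorname{Av}a(W)=\operatorname{Tr}W$ for all $W$. Moreover, $a(\sigma)=1$ and $b(\sigma)=0$.
2. If $0\le W\le\sigma$, then $a(W)^2+b(W)^2\le a(W)$. Also, $a(X)^2+b(X)^2\le(k-1)^2$.
3. $\|X\|_\sigma^2\le\operatorname{Av}[a(X)^2+\frac13b(X)^2]$.
4. For small $\lambda$, $D(\sigma+X\|\sigma)\le\operatorname{Av}[f(a(X))+(\frac16+O(\lambda))b(X)^2]$, with a universal implied constant.

For a classical mechanism one can take $b=0$.

*Proof.* Any two outputs $\omega,\omega'$ satisfy $\omega/k\le\omega'\le k\omega$ and $\omega\le k\sigma$. Hence
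$$0\le\kappa\omega-\bar\kappa\omega'\le(k-1)\sigma.\tag{4.2}$$
Subtracting the same expression with $\omega,\omega'$ exchanged shows that $\|R\|\le k-1$ in Lemma 3.2.

Write $R\psi_i=g_i\psi_i+\sqrt{v_i}\,\phi_i$, where $\phi_i\perp\psi_i$ is a unit vector, or $\phi_i=0$ if $v_i=0$. With probability $\pi_i$, take
$$a(W)=\langle\psi_i|W'|\psi_i\rangle,\qquad b(W)=\operatorname{Re}\langle\phi_i|W'|\psi_i\rangle,\qquad W'=\sigma^{-1/2}W\sigma^{-1/2}.$$
Item 1 is immediate. Item 2 follows from $a(W)^2+b(W)^2\le\|W'\psi_i\|^2$. Items 3 and 4 restate Lemma 3.2. If $X$ and $\sigma$ commute, then $B=0$ in that lemma, so all $v_i$ vanish. ∎

For every output $\omega$, applying item 2 to $(k\omega-\sigma)/(k^2-1)$ gives
$$(a(\omega)-1)^2+b(\omega)^2\le\frac{(k-1)^2}k\,a(\omega).\tag{4.3}$$
As $\lambda\to0$, the right side is $4\lambda^2+O(\lambda^3)$.

**Theorem 4.4.** For every $\epsilon>0$, the optimal constant in (1.1) is $2C_\epsilon$, and
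$$C^{\rm cl}_\epsilon=\max\left\{\frac{(k-1)^2}{2k},\frac{(k-1)^2}{k+2}\right\}\le C_\epsilon\le\frac{(k-1)^2}{k+1}.$$
Moreover, $C_\epsilon=C_\epsilon^{\rm cl}$ for $k\ge16$, and $C_\epsilon>C_\epsilon^{\rm cl}$ for $0<\epsilon\le\frac15$. As $\epsilon\to0$, $C_\epsilon=2\lambda^2+3\lambda^4+O(\lambda^5)$.

*Proof.* **Reduction to three letters.** We claim that
$$2C_\epsilon=\sup\|\omega_+-\omega_-\|_{\omega_0}^2,\tag{4.4}$$
where $(\omega_+,\omega_0,\omega_-)$ ranges over mechanisms on three letters. Any $\rho-\sigma$ is $E_1(\rho\|\sigma)$ times a difference of two states, so (2.2) gives "$\le$". For "$\ge$", take
$$P=(T,1-T,0),\qquad Q=(0,1-T,T),\qquad T\to0.\tag{4.5}$$
The same argument identifies (4.4) with the optimal constant in (1.1). It also applies to classical mechanisms.

**Achievability.** Let $\lambda\le\frac1{10}$, which covers $\epsilon\le\frac15$, and put $u=\frac{\sqrt3\,\lambda}{2(1+2\lambda)}$. Take the Bloch vectors
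$$r_\pm=\big(u,\,0,\,\pm\lambda\sqrt{1-u^2}\big),\qquad r_0=(3u,0,0).$$
They satisfy (2.1), since $|\kappa r_\pm-\bar\kappa r_\mp|=\lambda$ and
$$\frac{|\kappa r_0-\bar\kappa r_\pm|^2}{\lambda^2}\le\frac34+\bar\kappa^2\le1,\qquad\frac{|\kappa r_\pm-\bar\kappa r_0|^2}{\lambda^2}\le1-\frac{6\lambda}{(1+2\lambda)^2}+\frac{2\lambda+\lambda^2}4\le1.$$
By (2.3),
$$C_\epsilon\ge2\lambda^2(1-u^2)(1+3u^2+16u^4)\ge2\lambda^2(1+2u^2)=2\lambda^2+\frac{3\lambda^4}{(1+2\lambda)^2}.$$
This exceeds $\frac{(k-1)^2}{2k}=2\lambda^2+\frac{2\lambda^4}{1-\lambda^2}$, because $11\lambda^2+8\lambda<1$.

**Converse, Part I: classical mechanisms.** Apply Lemma 4.3 with $\sigma=\omega_0$ and $X=\omega_+-\omega_-$. Write $a_\pm=a(\omega_\pm)$ and $b_\pm=b(\omega_\pm)$, and set
$$V=(a_+-a_-)^2+\tfrac13(b_+-b_-)^2.$$
If $V\le\ell(a_++a_-)$ always holds for an affine function $\ell$, then averaging gives $\|X\|_\sigma^2\le\ell(2)$. This is a dual certificate of the kind used classically in [9]. By symmetry we assume $a_+\ge a_-$ throughout.

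The point $(a_+,a_-)$ lies in the convex hull of $(k,1)$, $(1,\frac1k)$, $(k,k)$ and $(\frac1k,\frac1k)$. When $b=0$, checking these four points shows that we may take
$$\ell(z)=\frac{(k-1)^2}k(z-1)\quad(k\le2),\qquad\ell(z)=\frac{k-1}{k+2}(kz-2)\quad(k\ge2).$$
The values $\ell(2)$ are attained by binary randomized response with $\omega_0=\omega_-$ and by ternary randomized response, respectively. This determines $C^{\rm cl}_\epsilon$.

**Converse, Part II: all $\epsilon$, and large $\epsilon$.** Suppose $X=L(W_+-W_-)$ with $0\le W_\pm\le\sigma$, and put $x_\pm=a(W_\pm)\in[0,1]$. Item 2 gives
$$(b(W_+)-b(W_-))^2\le2(x_++x_-)-2(x_+^2+x_-^2).$$
Hence
$$V\le L^2\big[\tfrac23(x_++x_-)+\tfrac13(x_+-x_-)^2\big]\le L^2(x_++x_-).\tag{4.6}$$
By (4.2) we may take $W_\pm=(\kappa\omega_\pm-\bar\kappa\omega_\mp)/(k-1)$ and $L=k-1$. Then $V\le\frac{(k-1)^2}{k+1}(a_++a_-)$, which proves the general upper bound.

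Now let $k\ge16$, and put
$$d=\frac{a_+-a_-}{k-1}\in[0,1],\qquad m=\frac{k(a_++a_-)-2}{(k-1)(k+2)}.$$
It suffices to prove $V\le(k-1)^2m$. The constraints $a_-\ge1/k$ and $a_+\le ka_-$ give, respectively,
$$m\ge\frac{kd}{k+2},\qquad m\ge1-\frac{k^2+k}{k^2+k-2}(1-d).$$
If $d\ge0.52$, then $\frac23(1+d)\ge\frac{272}{270}\ge\frac{k^2+k}{k^2+k-2}$. The second part of item 2 then gives
$$\frac V{(k-1)^2}\le1-\tfrac23(1+d)(1-d)\le m.$$
If $d\le0.52$, use the first inequality of (4.6) with $W_\pm=(k\omega_\pm-\sigma)/(k^2-1)$ and $L=k-1/k$:
$$\frac V{(k-1)^2}\le\frac{2(k+1)(k+2)}{3k^2}\,m+\frac{d^2}3\le\left[\frac{2(k+1)(k+2)}{3k^2}+\frac{0.52\,(k+2)}{3k}\right]m.$$
The bracket decreases in $k$ and is below $0.992$ at $k=16$.

**Converse, Part III: small $\epsilon$.** Let $\bar a=(a_++a_-)/2$, $\bar b=(b_++b_-)/2$ and $z=|\bar a-1|$. By (4.3), $z$ and $\bar b$ are $O(\lambda)$. Put
$$W=\kappa\omega_--\bar\kappa\omega_+=\tfrac\lambda2(\omega_++\omega_-)-\tfrac12X,\qquad e=a(W)/\lambda\in[0,\bar a].$$
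By (4.2) and item 2, $|b(W)|\le\lambda\sqrt{2e/(1-\lambda)}$. Since $a(X)=2\lambda(\bar a-e)$ and $b(X)=2\lambda\bar b-2b(W)$,
$$\frac V{4\lambda^2}-(2\bar a-1)\le z^2-e(2\bar a-e)+\frac13\left(|\bar b|+\sqrt{\frac{2e}{1-\lambda}}\right)^2.\tag{4.7}$$
We bound the right side by $\frac32\lambda^2+O(\lambda^3)$.

Because $2\bar a-e\ge1-O(\lambda)$, it is at most $-e/4+O(\lambda^2)$ for small $\lambda$. So we may assume $e=O(\lambda^2)$. The inequality $\frac13(x+y)^2\le\frac12x^2+y^2$ then bounds it by $z^2+\frac12\bar b^2+O(\lambda^3)$.

In this case we also have $a_\pm=\bar a\pm\lambda+O(\lambda^2)$ and $b_\pm=\bar b+O(\lambda^2)$. Thus (4.3) yields
$$(z+\lambda)^2+\bar b^2\le4\lambda^2+O(\lambda^3).$$
It follows that $z\le\lambda+O(\lambda^2)$, and that
$$z^2+\tfrac12\bar b^2\le\tfrac32\lambda^2+z\big(\tfrac z2-\lambda\big)+O(\lambda^3)\le\tfrac32\lambda^2+O(\lambda^3).$$
All implied constants are universal. Averaging (4.7) gives $C_\epsilon\le2\lambda^2+3\lambda^4+O(\lambda^5)$. ∎

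In particular, for $\epsilon\le\frac15$ the pair (4.5) has $D_\epsilon>D_\epsilon^{\rm cl}$ once $T$ is small. By [20], no smaller alphabet admits an advantage.

**Corollary 4.5.** For all $\rho\ne\sigma$ and $\epsilon>0$,
$$\frac1{C_\epsilon\,E_1(\rho\|\sigma)^2}\le\lim_{p\to0}\frac{n^\star_{\mathrm B,\epsilon}(\rho,\sigma,p,\frac p4)}{\log p^{-1}}\le\frac1{2\lambda^2E_1(\rho\|\sigma)^2},$$
and neither constant can be improved. As $\epsilon\to0$, the mechanism of [4] attains $D_\epsilon$ within a factor $1+\frac38\epsilon^2+O(\epsilon^3)$, uniformly in the states.

*Proof.* The mechanism of [4] multiplies the trace distance by $\lambda$, so Pinsker's inequality gives it relative entropy at least $2\lambda^2E_1^2$. Everything except the optimality of $2\lambda^2$ now follows from Proposition 4.1 and Theorem 4.4.

For that, take $P=(\frac{1+T}2,\frac{1-T}2)$ and $Q=(\frac{1-T}2,\frac{1+T}2)$. As in [20], any mechanism $(\omega_0,\omega_1)$ is randomized response followed by preparation of $(k\omega_j-\omega_{1-j})/(k-1)$. Hence $D_\epsilon(P\|Q)=2\lambda T\operatorname{artanh}(\lambda T)$. Let $T\to0$. ∎

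### 4.3 The size of the advantage at high privacy

**Theorem 4.6.** Let $P,Q$ be a regular pair and $T=E_1(P\|Q)$. Then
$$\lim_{\epsilon\to0}\lambda^2\log\big(D_\epsilon(P\|Q)-D^{\rm cl}_\epsilon(P\|Q)\big)=-\frac1{2Th(0)}.$$
This rate is achieved by mechanisms with qubit output.

Note that $h(0)>0$ because $\mathbb EZ=0$. Since $\lambda\sim\epsilon/2$, the theorem is equivalent to (1.4). For $P=N(\theta,1)$ and $Q=N(0,1)$, the constant $2/(Th(0))$ in (1.4) tends to $4\pi$ as $\theta\to0$.

In this subsection, implied constants may depend on $P,Q$, but not on the mechanism. We first construct a binary mechanism that will turn out to be the classical optimum. A related classical optimality result for Gaussian estimation appears in [10].

For a threshold $|z|\le\lambda$, let $S=\operatorname{sgn}(Z-z)$ and output $\pm$ with probability $(1\pm\lambda S)/2$. The output likelihood ratios are $1+g_\pm$, where
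$$g_\pm=\pm\frac{\lambda\,\mathbb E[ZS]}{1\pm\lambda\,\mathbb ES}=\pm c+O(\lambda^2),\qquad c:=2\lambda T.$$
The tangents $\ell_\pm$ to $f$ at $g_\pm$ cross at
$$\int_{g_-}^{g_+}gf''(g)\,dg\Big/\int_{g_-}^{g_+}f''(g)\,dg=O(\lambda^2).$$
This point depends continuously on $z$. For small $\lambda$, there is thus a threshold $z_0=O(\lambda^2)$ equal to its own crossing point. Fix it, and write
$$\ell_\pm(z)=\ell_0+\gamma_\pm(z-z_0),\qquad Y=Z-z_0,\qquad T_\pm=\mathbb EY_\pm,\qquad c_\pm=2(\kappa T_\pm-\bar\kappa T_\mp),$$
where $Y_\pm=\max\{\pm Y,0\}$. Up to errors $O(\lambda^2)$, we have $\gamma_\pm=\pm c$, $T_\pm=T$ and $c_\pm=c$. If $D_0$ is the relative entropy achieved by this mechanism, then exactly
$$g_\pm=z_0\pm\frac{c_\pm}{1\pm\lambda\mathbb ES},\qquad D_0=\ell_0+\tfrac12(\gamma_+c_+-\gamma_-c_-).\tag{4.8}$$

Finally, define $J(\Delta)=\mathbb E[\mathbf 1_{|Y|\ge\Delta}/|Y|]\le1/\Delta$. Continuity of $h$ at $0$ gives $Q(|Y|\le\Delta)=O(\Delta)$ and
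$$J(\Delta)=(2h(0)+o(1))\log\Delta^{-1}\qquad\text{as }(\Delta,\lambda)\to(0,0).\tag{4.9}$$

#### 4.3.1 Achievability

Fix $\eta>0$ and choose $\Delta$ so that $2T\lambda^2J(\Delta)=1+\eta$. Set
$$y(x)=\frac{\lambda\Delta}{|Y|}\mathbf 1_{|Y|\ge\Delta},\qquad u=\frac\lambda2\,\mathbb Ey=\frac{(1+\eta)\Delta}{4T},\qquad N(x)=u^2+2uy+\kappa y^2.$$
Then $0\le y\le\lambda$ and $N=O(\lambda^2)$. On input $x$, send the qubit with Bloch vector
$$r_x=\big(u+\lambda y,\ 0,\ \lambda S\sqrt{1-N}\big).$$

To check privacy, use primes for values at a second input. The squared first coordinate of $(\kappa r-\bar\kappa r')/\lambda$ is
$$(u+\kappa y-\bar\kappa y')^2\le(u+\kappa y)^2+\bar\kappa^2y'^2\le\kappa N+\bar\kappa N'.$$
By convexity, its squared third coordinate is at most $1-\kappa N-\bar\kappa N'$. So (2.1) holds.

Let $\rho,\sigma$ be the outputs on $P,Q$. We have $\mathbb E[|Y|y]\le\lambda\Delta$ and $\mathbb E[|Y|y^2]=\lambda^2\Delta^2J(\Delta)=8Tu^2/(1+\eta)$. Hence (2.5) gives
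$$D_0-D(\bar\rho\|\bar\sigma)\le\frac\lambda2(\gamma_+-\gamma_-)\,\mathbb E\big[|Y|(1-\sqrt{1-N})\big]=c^2u^2\Big(\frac12+\frac1{1+\eta}+o(1)\Big).$$

The off-diagonal entries satisfy $\sigma_{12}=\frac32u$ and $\rho_{12}-\sigma_{12}=\frac\lambda2\mathbb E[Zy]=O(\lambda^2u)$. The diagonal likelihood ratios are $1\pm c+O(\lambda^2)$. In Lemma 3.1, both $\Omega_{12}$ and $-\Omega_{21}$ therefore equal
$$\tfrac32u\big((2t-1)c+O(\lambda^2)\big).$$
Also, $\|\rho\|$ and $\|\sigma\|$ are $\frac12+O(\lambda)$, and $\int_0^1(1-t)(2t-1)^2dt=\frac16$. The gain in that lemma is thus $(\frac32+o(1))c^2u^2$, and
$$D(\rho\|\sigma)-D_0\ge c^2u^2\Big(\frac\eta{1+\eta}+o(1)\Big).$$
By (4.9), $\lambda^2\log u^2\to-(1+\eta)/(2Th(0))$. Letting $\eta\to0$ proves the required lower bound on $D_\epsilon-D_0$.

#### 4.3.2 Converse

Take any mechanism $(\omega_x)$, and apply Lemma 4.3 with $\sigma=\mathbb E\,\omega_x$ and $X=\mathbb E[Z\omega_x]$. Define
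$$\omega_\pm=\frac{\mathbb E[Y_\pm\omega_x]}{T_\pm},\qquad W_\pm=\frac{\kappa\omega_\pm-\bar\kappa\omega_\mp}{2\lambda},\qquad\hat\sigma=\mathbb E\,\omega_{S(x)}.$$
The operators $W_\pm$ are positive with trace $\frac12$, and $\omega_\pm=2(\kappa W_\pm+\bar\kappa W_\mp)$. Therefore
$$X=z_0\sigma+c_+W_+-c_-W_-,\qquad\hat\sigma=(1+\lambda\mathbb ES)W_++(1-\lambda\mathbb ES)W_-.\tag{4.10}$$

By (4.8), the quantity $\Lambda=\ell_0+\gamma_+c_+a(W_+)-\gamma_-c_-a(W_-)$ has average $D_0$. It suffices to bound, for each pair $(a,b)$, the excess
$$\mathcal E=f(a(X))-\Lambda+\big(\tfrac16+O(\lambda)\big)b(X)^2.$$
We treat the case $\alpha:=a(W_-)\le a(W_+)$. The other case follows by exchanging the signs $\pm$. Since $W_++W_-$ is an output, $0\le\alpha\le\frac12+O(\lambda)$.

**The diagonal term.** Define
$$e(x)=\begin{cases}a(\kappa\omega_--\bar\kappa\omega_x)/(2\lambda),&Y>0,\\ a(\kappa\omega_x-\bar\kappa\omega_+)/(2\lambda),&Y<0.\end{cases}$$
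By (4.2), $0\le e\le1/(1-\lambda)$. Moreover, $\mathbb E[Y_\pm e]=T_\pm\alpha$. Splitting at $|Y|=\sqrt\alpha$ gives $\mathbb E\,e=O(\sqrt\alpha)$.

Since $|a(\omega_x-\omega_{S(x)})|=O(\lambda)\,|e(x)-\alpha|$, we obtain $a(\hat\sigma)=1+O(\lambda\sqrt\alpha)$. Equations (4.8) and (4.10) now give
$$a(W_+)=\frac1{1+\lambda\mathbb ES}-\alpha+O(\lambda\sqrt\alpha),\qquad a(X)-g_+=-2c\alpha+O(c\lambda\sqrt\alpha).$$
We also have $\Lambda=\ell_+(a(X))+(\gamma_+-\gamma_-)c_-\alpha$, and $f''=1+O(\lambda)$ between $a(X)$ and $g_+$. Taylor's formula at $g_+$ yields
$$f(a(X))-\Lambda\le2c^2\alpha\big(\alpha-1+O(\lambda)\big).\tag{4.11}$$
For small $\lambda$ this is nonpositive. Classical mechanisms have $b=0$, so $D_0=D^{\rm cl}_\epsilon$ for small $\epsilon$.

**The off-diagonal term.** Draw $x$ and $x'$ independently from $Y_+\,dQ/T_+$ and $Y_-\,dQ/T_-$. The random operator $W=(\kappa\omega_{x'}-\bar\kappa\omega_x)/(2\lambda)$ has mean $W_-$, and $0\le(1-\lambda)W\le\sigma$ by (4.2). Let $\beta=b(W_-)$, and let $U$ be the variance of $b(W)$. Item 2 of Lemma 4.3 gives
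$$\beta^2+U\le\alpha/(1-\lambda).\tag{4.12}$$

Put $d(x)=b(\omega_x-\omega_{S(x)})$, which is $O(\lambda)$ by (4.3). By independence,
$$4\lambda^2U=\bar\kappa^2\,\frac{\mathbb E[Y_+d^2]}{T_+}+\kappa^2\,\frac{\mathbb E[Y_-d^2]}{T_-},$$
so $\mathbb E[|Y|d^2]=(16+O(\lambda))T\lambda^2U$. As $b(\sigma)=0$, we have $b(\hat\sigma)=-\mathbb E\,d$. Splitting at $|Y|=\sqrt\alpha$ and applying Cauchy–Schwarz gives
$$|b(\hat\sigma)|\le(4+O(\lambda))\,\lambda\sqrt{TU\,J(\sqrt\alpha)}+O(\lambda\sqrt\alpha).$$
Eliminating $W_+$ from (4.10) shows that $|b(X)|\le(1+O(\lambda))\,c\,(2|\beta|+|b(\hat\sigma)|)$. By Cauchy–Schwarz and (4.12),
$$b(X)^2\le(4+O(\lambda))\,c^2\alpha\big(1+4T\lambda^2J(\sqrt\alpha)\big).\tag{4.13}$$

**Conclusion.** If $\alpha=0$, then $e$ and $d$ vanish almost everywhere and $\beta=0$, so $\mathcal E=0$. Otherwise, (4.11) and (4.13) give
$$\mathcal E\le2c^2\alpha\Big[\alpha-\tfrac23+O(\lambda)+\big(\tfrac43+O(\lambda)\big)T\lambda^2J(\sqrt\alpha)\Big].$$
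Suppose the bracket is positive. Since $\alpha\le\frac12+O(\lambda)$, the quantity $\lambda^2J(\sqrt\alpha)$ is bounded away from zero, and hence $\alpha=O(\lambda^4)$. Inserting this into the bracket gives $2T\lambda^2J(\sqrt\alpha)\ge1-O(\lambda)$. By (4.9),
$$\log\alpha^{-1}\ge\frac{1-o(1)}{2Th(0)\lambda^2},\qquad\text{so}\qquad\mathcal E\le\alpha\log\alpha^{-1}\le\exp\left(-\frac{1-o(1)}{2Th(0)\lambda^2}\right).$$
These bounds are uniform in the mechanism and in $(a,b)$. Averaging completes the proof of Theorem 4.6. ∎

### 4.4 The Hellinger bound on contraction coefficients

Let $\eta(\mathcal A)=\sup_{\rho\ne\sigma}D(\mathcal A(\rho)\|\mathcal A(\sigma))/D(\rho\|\sigma)$, and let $H_{1/2}(P\|Q)=\sum_j(\sqrt{P_j}-\sqrt{Q_j})^2$. For a classical channel, $\eta\le H-H^2/4$, where $H$ is the largest value of $H_{1/2}$ between two outputs [15]. A quantum version is posed as an open problem in [4].

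The example below has commuting outputs, so it applies to every quantum extension of $H_{1/2}$. It uses a perturbation transverse to the Bloch vector, a device also found in the qubit computations of [8].

**Proposition 4.7.** For every sufficiently small $\epsilon>0$, there is an $\epsilon$-LDP three-outcome qubit measurement $\mathcal M$ with
$$\eta(\mathcal M)>\sup_{\rho,\sigma}H_{1/2}(\mathcal M(\rho)\|\mathcal M(\sigma)).$$

*Proof.* On a state with Bloch vector $r$, let outcome $j\in\{1,2\}$ have probability $\lambda^3(1+\lambda r_j)$, and give the remaining probability to outcome $3$. For small $\lambda$ this is an $\epsilon$-LDP measurement.

Let $\sigma$ have Bloch vector $-\frac{3\lambda}4(1,1,0)$, and let $\rho$ approach it along $(1,-1,0)$. By (2.2) and (2.3),
$$\eta(\mathcal M)\ge\frac{\lambda^5}{(1-\frac34\lambda^2)(1+\frac38\lambda^2+O(\lambda^4))}=\lambda^5\Big(1+\frac38\lambda^2+O(\lambda^4)\Big).$$

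By joint convexity, the supremum of $H_{1/2}$ is attained at two unit vectors in the $(r_1,r_2)$-plane. Write them as $m\pm n$, so that $m\perp n$ and $|m|^2+|n|^2=1$. Outcome $3$ contributes $O(\lambda^8)$. Hence, uniformly,
$$\begin{aligned}\frac{H_{1/2}}{\lambda^5}&=\sum_j\frac{n_j^2}{1+\lambda m_j}+\frac{\lambda^2}4\sum_jn_j^4+O(\lambda^3)\\&\le1-(1-O(\lambda^2))|m|^2+\sqrt2\,\lambda|m||n_1n_2|+\frac{\lambda^2}4\sum_jn_j^4+O(\lambda^3).\end{aligned}$$
Here we used $|\sum_jm_jn_j^2|\le\sqrt2\,|m||n_1n_2|$. For $n\ne0$ this follows from $m=\pm|m|(n_2,-n_1)/|n|$, and for $n=0$ it is trivial. Maximizing the quadratic in $|m|$ gives
$$\frac{H_{1/2}}{\lambda^5}\le1+\frac{\lambda^2}4(n_1^2+n_2^2)^2+O(\lambda^3)\le1+\frac{\lambda^2}4+O(\lambda^3).$$
Since $\frac38>\frac14$, the claim follows. ∎

## References

[1] S. Asoodeh and H. Zhang. Contraction of locally differentially private mechanisms. *IEEE J. Sel. Areas Inf. Theory* 5, 2024.

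[2] K. M. R. Audenaert, M. Nussbaum, A. Szkoła and F. Verstraete. Asymptotic error rates in quantum hypothesis testing. *Commun. Math. Phys.* 279, 2008.

[3] S. L. Braunstein and C. M. Caves. Statistical distance and the geometry of quantum states. *Phys. Rev. Lett.* 72, 1994.

[4] H.-C. Cheng, C. Hirche and C. Rouzé. Sample complexity of locally differentially private quantum hypothesis testing. arXiv:2406.18658.

[5] J. C. Duchi, M. I. Jordan and M. J. Wainwright. Local privacy, data processing inequalities, and statistical minimax rates. arXiv:1302.3203.

[6] E. Ghazi, J. Nasser, F. Calmon and I. Issa. Sort, partition, randomize: optimal binary hypothesis testing under local differential privacy. arXiv:2606.07443.

[7] F. Hiai and D. Petz. The proper formula for relative entropy and its asymptotics in quantum probability. *Commun. Math. Phys.* 143, 1991.

[8] F. Hiai and M. B. Ruskai. Contraction coefficients for noisy quantum channels. arXiv:1508.03551.

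[9] P. Kairouz, S. Oh and P. Viswanath. Extremal mechanisms for local differential privacy. arXiv:1407.1338.

[10] N. P. Kalinin and L. Steinberger. Efficient estimation of a Gaussian mean with local differential privacy. arXiv:2402.04840.

[11] A. Lesniewski and M. B. Ruskai. Monotone Riemannian metrics and relative entropy on noncommutative probability spaces. *J. Math. Phys.* 40, 1999.

[12] S.-H. Nam, H.-Y. Park, S.-H. Lee and J. Bae. Quantum advantage in locally differentially private hypothesis testing. arXiv:2501.10152.

[13] T. Nuradha and M. M. Wilde. Contraction of private quantum channels and private quantum hypothesis testing. arXiv:2406.18651.

[14] M. Nussbaum and A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. *Ann. Statist.* 37, 2009.

[15] O. Ordentlich and Y. Polyanskiy. Strong data processing constant is achieved by binary inputs. *IEEE Trans. Inf. Theory* 68, 2022.

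[16] R. E. Peierls. *Quantum Theory of Solids*. Oxford University Press, 1955.

[17] A. Pensia, A. R. Asadi, V. Jog and P.-L. Loh. Simple binary hypothesis testing under local differential privacy and communication constraints. arXiv:2301.03566.

[18] Y. Yoshida. Mathematical comparison of classical and quantum mechanisms in optimization under local differential privacy. arXiv:2011.09960.

[19] Y. Yoshida. Optimal quantum locally differentially private mechanisms in the high-privacy regime. arXiv:2605.27278.

[20] Y. Yoshida and M. Hayashi. Classical mechanism is optimal in classical-quantum differentially private mechanisms. *Proc. IEEE ISIT*, 2020.

## A Proof of Proposition 4.1

The upper bounds on the sample complexity follow by fixing a nearly optimal mechanism and applying the quantum Stein lemma [7] or the quantum Chernoff bound [2]. For the lower bounds we need estimates that are uniform in the mechanism.

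Let $\rho\ne\sigma$ now denote the two outputs, with eigenpairs $(\rho_i,e_i)$ and $(\sigma_j,e_j')$. Put
$$\mu_{ij}=\rho_i|\langle e_i|e_j'\rangle|^2,\qquad\nu_{ij}=\sigma_j|\langle e_i|e'_j\rangle|^2.$$
The Nussbaum–Szkoła inequality [2, 14] states that every test on $n$ copies has error probability at least
$$\tfrac12\sum\min\{p\,\mu^{\otimes n},(1-p)\,\nu^{\otimes n}\}.\tag{A.1}$$

Let $L=\log(\mu/\nu)$ and $M(s)=\sum\mu^s\nu^{1-s}=\operatorname{Tr}\rho^s\sigma^{1-s}$. Privacy gives $M(-1),M(2)\le k$, so $M\le k$ on $[-1,2]$ by convexity. Operator monotonicity of $x^s$ gives $M\ge1/k$ on $[0,1]$. Under any tilted distribution $\mu^s\nu^{1-s}/M(s)$ with $s\in[0,1]$, the variables $e^{\pm L}$ therefore have mean at most $k^2$. Hence $L$ has second moment at most $2k^2$. Write $L_n$ for a sum of $n$ independent copies of $L$.

If the error is at most $p/4$, then (A.1) implies $\mu^{\otimes n}(L_n>\log\frac{1-p}p)\ge\frac12$. Under $\mu$, the mean of $L$ is $D(\rho\|\sigma)$. Chebyshev's inequality gives
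$$\log\frac{1-p}p\le nD_\epsilon+2k\sqrt n.$$

For $p=\frac12$, tilt by the minimizer $s$ of $M$. It lies in $(0,1)$, so $L$ has mean zero under the tilted distribution. Writing $\mathbb E_s$ for its expectation, (A.1) and Jensen's inequality give
$$\delta\ge\tfrac14M(s)^n\,\mathbb E_s\,e^{-|L_n|}\ge\tfrac14\exp\big(-n\xi_\epsilon-k\sqrt{2n}\big).$$
Both bounds are uniform in the mechanism, which proves (1.2). The argument is unchanged for classical mechanisms. ∎
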